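# Local Anti-Concentration with Heavy Tails: When Greedy Linear Contextual Bandits Need Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Oh proved that the greedy algorithm for linear contextual bandits has poly-logarithmic regret when the contexts have sub-exponential tails and satisfy *Local Anti-Concentration* (LAC), a polynomial bound on the gradient of the log-density. We ask whether exploration is ever needed inside the LAC class. For LAC of degree $\alpha$ and contexts with $p\ge1$ finite moments, we determine both the worst-case regret of the greedy algorithm and the minimax regret, up to logarithmic factors in the horizon. Logarithmic regret is attainable if and only if $p\ge\alpha+2$, and then the greedy algorithm attains it. Exploration improves the regret exponent if and only if $1<p<2$. LinUCB attains the optimal exponent without knowing $\alpha$ or $p$. In contrast, for untruncated Cauchy contexts and almost every parameter, the total regret of the greedy algorithm is almost surely finite.

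## 1 Introduction

In a linear contextual bandit, an agent sees a feature vector for each of $K$ arms, pulls one arm, and observes a noisy linear function of its features. Standard algorithms sometimes pull an apparently inferior arm in order to learn [1, 10]. The greedy algorithm never does. It can still perform well, because random contexts supply information without any effort from the agent [2, 5, 11, 14].

Kim and Oh [6] describe a large class of distributions for which this happens. Their LAC condition requires $\|\nabla\log f(x)\|_\infty$ to grow at most polynomially, where $f$ is the density of the contexts. The class includes Student's $t$ and Cauchy distributions. Their regret theorem, however, also assumes bounded or sub-exponential contexts, so it covers these two examples only after truncation. Under that assumption, the degree of the polynomial affects only logarithmic factors. This suggests two questions.

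<p align="center"><i>Is exploration ever needed inside the LAC class?<br>How does the answer depend on the degree of LAC and on the tails of the contexts?</i></p>

We answer both questions. For LAC of degree $\alpha\ge0$ and $p\ge1$ finite moments, define

$$
\rho_G=\frac{(\alpha+2-p)_+}{2\alpha+2},\qquad
\rho_\star=\begin{cases}\rho_G, & p\ge2,\\[2pt] \max\Big\{\dfrac{\alpha}{2\alpha+p},\ \dfrac1p-\dfrac12\Big\}, & 1\le p<2.\end{cases}
$$

Up to logarithmic factors, the worst-case regret of the greedy algorithm is $T^{\rho_G}$ and the minimax regret is $T^{\rho_\star}$.

**Table 1: Worst-case regret under LAC of degree $\alpha$, as a function of $T$.**

| Paper | Tails of the contexts | Greedy | Best policy |
|---|---|---|---|
| Kim and Oh [6] | sub-exponential | $O(\operatorname{poly}\log T)$ | $O(\operatorname{poly}\log T)$ |
| **This work** | $p\ge\alpha+2$ | $O(\log T)$ | $O(\log T)$ |
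| | $2\le p<\alpha+2$ | $\Theta(T^{\rho_G})$ | $\Theta(T^{\rho_G})$ |
| | $1<p<2$ | $\tilde\Theta(T^{\rho_G})$ | $\tilde\Theta(T^{\rho_\star})$, with $\rho_\star<\rho_G$ |
| | $p=1$ | $\tilde\Theta(\sqrt T)$ | $\tilde\Theta(\sqrt T)$ |

### 1.1 Contributions

- We show that $\alpha+2$ moments give the greedy algorithm $O(\log T)$ regret (Theorem 1). With fewer moments, every policy has polynomial worst-case regret (Theorem 3).
- For $1<p<2$, we construct a fixed i.i.d. LAC instance on which greedy is polynomially worse than LinUCB at infinitely many horizons (Theorem 2).
- We determine the minimax exponent and show that LinUCB attains it for all $\alpha\ge0$ and $p\ge1$ (Theorem 3).
- For untruncated Student's $t$ contexts with fewer than two degrees of freedom, we prove that greedy has poly-logarithmic regret for every nonzero parameter. Its total regret is finite for almost every parameter (Theorem 4).

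### 1.2 Related Work

The closest work is [6], which introduces LAC and names untruncated heavy tails as a direction for further study. Earlier guarantees for greedy algorithms concern bounded or Gaussian-perturbed contexts [2, 5, 11, 14]. The use of a margin bound to turn estimation error into logarithmic regret goes back to Goldenshluger and Zeevi [3].

With light-tailed and diverse contexts, known comparisons favor exploitation. Greedy almost dominates other algorithms in Bayesian regret under Gaussian smoothing [11]. Exploration has no first-order value in a high-dimensional Gaussian model [13]. LinUCB can lose a logarithmic factor by exploring too much [16]. Known failures of greedy learning typically involve linear regret caused by a failure to identify the parameter [9, 15]. In our hard instances the estimator still converges at rate $\tilde O(t^{-1/2})$ in every direction.

Work on heavy-tailed linear bandits concerns heavy-tailed rewards with bounded features [12, 17]. Zhao et al. [19] study heavy-tailed contexts in a nonparametric model with bounded gaps and an assumed margin condition. To our knowledge, neither $\rho_G$ nor $\rho_\star$ has been determined before.

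## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_A=\sqrt{x^\top Ax}$, and $e_1,\dots,e_d$ for the standard basis. A point $x\in\mathbb R^{dK}$ has blocks $x_1,\dots,x_K\in\mathbb R^d$, and $\Lambda(x)=1+\|x\|_\infty$. Positive constants $c,C$ may change between lines. They depend only on the fixed parameters $d,K,\sigma,\alpha,p,L,x_{\max}$ unless stated otherwise. Throughout, $d,K,T\ge2$.

### 2.2 Linear Contextual Bandits with Stochastic Contexts

In round $t$ the agent observes $\mathbf X(t)=(X_1(t),\dots,X_K(t))\in\mathbb R^{dK}$ and selects an arm $a(t)$. Writing $z_t=X_{a(t)}(t)$, it receives $Y_t=z_t^\top\theta^\star+\eta_t$.

Let $\mathcal H_t$ be generated by all contexts, arms and rewards up to round $t$. Given $\mathcal H_{t-1}$, $\mathbf X(t)$ and $a(t)$, the noise $\eta_t$ is centered and $\sigma$-sub-Gaussian, with $\sigma>0$. We set $\Lambda_t=\Lambda(\mathbf X(t))$ and

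$$
r_t=\max_i X_i(t)^\top\theta^\star-z_t^\top\theta^\star,\qquad \operatorname{Reg}(T)=\sum_{t\le T}\mathbb E\,r_t .
$$

### 2.3 LinGreedy and LinUCB

Let $\Sigma(t)=\sum_{s\le t}z_sz_s^\top$ and $V_t=\Sigma(t)+I$. Both algorithms break ties toward the smallest index.

**LinGreedy** [6] selects $a(t)=\arg\max_iX_i(t)^\top\hat\theta_{t-1}$. Here $\hat\theta_t=\Sigma(t)^{-1}\sum_{s\le t}Y_sz_s$ if $\Sigma(t)$ is invertible. Otherwise $\hat\theta_t$ is an arbitrary fixed vector $\theta_0$. We write $\delta_t=\hat\theta_t-\theta^\star$.

**LinUCB** [1] selects the arm with the largest index $X_i(t)^\top\tilde\theta_{t-1}+\beta_t\|X_i(t)\|_{V_{t-1}^{-1}}$, where

$$
\tilde\theta_t=V_t^{-1}\sum_{s\le t}Y_sz_s,\qquad \beta_t=1+\sigma\sqrt{\log\det V_{t-1}+4\log t}.
$$

## 3 Local Anti-Concentration Class with Finite Moments

**Definition 1.** For $\alpha\ge0$ and $p>0$, the class $\mathcal P(\alpha,p)$ consists of the positive densities $f$ on $\mathbb R^{dK}$ such that $\log f$ is locally Lipschitz and

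$$
\|\nabla\log f(x)\|_\infty\le L\,\Lambda(x)^\alpha\ \text{ a.e.},\qquad \mathbb E_f\|\mathbf X\|_\infty^p\le x_{\max}^p .
$$

The first inequality is the LAC condition of [6]. The second replaces their bound on the $\psi_1$ norm. The arms may be dependent.

### 3.1 Intuition and Examples

At distance $R$ from the origin, LAC allows the density to concentrate at scale $R^{-\alpha}$, and the moment bound allows mass $R^{-p}$. All our hard instances are built from clusters of this width and mass.

For suitable $L$ and $x_{\max}$, nondegenerate Gaussians lie in $\mathcal P(1,p)$ and products of Laplace densities lie in $\mathcal P(0,p)$, for every $p$. Products of Student's $t_\nu$ densities lie in $\mathcal P(0,p)$ for $p<\nu$.

Our upper bounds hold for any $L$ and $x_{\max}$. For lower bounds we assume $L\ge2$ and $x_{\max}^p\ge2^p(1+\mathbb E\|U\|_\infty^p)$, where $U\in\mathbb R^{dK}$ has independent standard Laplace coordinates.

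## 4 Statistical Challenges of Heavy-Tailed Contexts

This section explains the exponents informally. Consider an arm whose context has size $R$ with probability $R^{-p}$.

### 4.1 Small Gaps Far from the Origin

Ordinary rounds estimate $\theta^\star$ to accuracy $T^{-1/2}$, so they predict this arm's reward to accuracy $R/\sqrt T$. LAC allows its gap to be concentrated at scale $R^{-\alpha}$. The two scales agree when $R^{\alpha+1}=\sqrt T$. Misjudging the arm then costs $TR^{-p}R^{-\alpha}$, which equals $T^{\rho_G}$ when $p\le\alpha+2$.

### 4.2 Information Carried by Large Contexts

Pulling this arm whenever it appears supplies information $TR^{2-p}$, while ordinary rounds supply information $T$. For $p<2$ the large contexts are the better source. An exploring policy can use them to resolve the gap unless $TR^{-p}R^{-2\alpha}\lesssim1$. This gives the exponent $\alpha/(2\alpha+p)$.

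Greedy loses this source when it underestimates the arm. The main difficulty in our lower bound is to show that it can remain in this state for almost the entire horizon.

### 4.3 The First Large Context

A context of size $T^{1/p}$ may appear once. No earlier context of that size is available to learn from, so any policy risks regret $T^{1/p-1/2}$.

## 5 Regret Analysis

**Assumption 1 (Contexts).** Each $\mathbf X(t)$ is independent of $\mathcal H_{t-1}$ and has a density in $\mathcal P(\alpha,p)$, which may depend on $t$.

**Assumption 2 (Parameter).** We have $\frac12\le\|\theta^\star\|\le1$.

**Discussion of the assumptions.** Assumption 2 fixes the scale of the gaps; the margin constant in [6] likewise contains $1/\|\theta^\star\|$. Both assumptions hold throughout this section, and "worst case" refers to all instances that satisfy them. Every lower bound uses i.i.d. contexts and $N(0,\sigma^2)$ noise.

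### 5.1 Regret Bounds of LinGreedy

**Theorem 1 (Upper bound).** LinGreedy satisfies

$$
\operatorname{Reg}(T)\le\begin{cases}C\log T,& p\ge\alpha+2,\\ C\,T^{\rho_G},& 2\le p<\alpha+2,\\ C\,T^{\rho_G}\log T,&1\le p<2.\end{cases}
$$

**Theorem 2 (Lower bound).** Let $1<p<2$, $\alpha\ge0$ and $\theta^\star=e_1$.

(a) For every sufficiently large $T$, there is $f\in\mathcal P(\alpha,p)$ on which LinGreedy has $\operatorname{Reg}(T)\ge T^{\rho_G}(\log T)^{-20}$.

(b) There is a single $f\in\mathcal P(\alpha,p)$ on which LinGreedy has $\operatorname{Reg}(T)\ge\frac12T^{\rho_G}(\log T)^{-20}$ for infinitely many $T$.

**Discussion of Theorems 1 and 2.** Theorem 1 weakens the tail assumption of [6] to finitely many moments and reduces the dependence on $T$ to one logarithm. Theorem 2(b) shows that the tail assumption cannot be dropped, even if constants may depend on the instance. In that instance, the only feature with infinite variance has coefficient zero and is irrelevant to the rewards.

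### 5.2 Minimax Regret

**Theorem 3 (Minimax exponent).** Let $p\ge1$ and $\alpha\ge0$.

(a) For every sufficiently large $T$, every policy has $\operatorname{Reg}(T)\ge cT^{\rho_\star}$ on some instance, even if it knows the context distribution.

(b) LinUCB has $\operatorname{Reg}(T)\le CT^{\rho_\star}(\log T)^2$ on every instance.

**Corollary 1.** For $p\ge1$, poly-logarithmic worst-case regret is attainable if and only if $p\ge\alpha+2$. LinGreedy is minimax optimal up to logarithmic factors if and only if $p\notin(1,2)$.

*Proof.* We have $\rho_\star=0$ exactly when $p\ge\alpha+2$, and $\rho_\star=\rho_G$ when $p\ge2$. For $1\le p<2$,

$$
\rho_G-\frac{\alpha}{2\alpha+p}=\frac{(2-p)(\alpha+p)}{(2\alpha+2)(2\alpha+p)},\qquad
\rho_G-\Big(\frac1p-\frac12\Big)=(p-1)\Big(\frac1p-\frac1{2\alpha+2}\Big).
$$

The first difference is positive. The second is zero at $p=1$ and positive for $1<p<2$. Now apply Theorems 1–3. ∎

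**Discussion of Theorem 3.** The threshold for logarithmic regret moves with $\alpha$, while the range in which exploration helps does not. For example, at $\alpha=0$ and $p=3/2$, the worst-case regret is $\tilde\Theta(T^{1/4})$ for LinGreedy and $\tilde\Theta(T^{1/6})$ for LinUCB.

For $p<1$ the expected regret can be infinite. Measured in probability, greedy is again optimal up to a logarithmic factor.

**Proposition 1.** Let $0<p<1$ and $u\in(0,1)$. With probability at least $1-u$, LinGreedy has
$$\sum_{t\le T}r_t\le Cu^{-1/p}\,T^{1/p-1/2}\sqrt{\log T}.$$
For large $T$, every policy has $\sum_{t\le T}r_t\ge\frac12T^{1/p-1/2}$ with probability at least $c$ on some instance.

In particular, no policy guarantees sublinear regret when $p\le2/3$.

### 5.3 Untruncated Student's $t$ and Cauchy Contexts

For Student's $t_\nu$ contexts with $\nu>2$, Theorem 1 gives $O(\log T)$ regret. For $\nu<2$, these distributions are much easier than the worst case.

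**Theorem 4.** Suppose all context coordinates are i.i.d. Student's $t_\nu$ with $0<\nu<2$. LinGreedy satisfies the following.

(a) Almost surely, $\sum_{t\le T}r_t=O(\operatorname{poly}\log T)$. If $\nu>1$, then $\operatorname{Reg}(T)=O(\log^3T)$.

(b) If $\theta^\star$ has no zero coordinate, then $\sum_{t=1}^\infty r_t<\infty$ almost surely. If also $\nu>1$, then $\sup_T\operatorname{Reg}(T)<\infty$.

**Discussion of Theorem 4.** The Cauchy distribution is the case $\nu=1$. By symmetry, greedy cannot avoid large contexts in any coordinate, so its estimator converges at rate $\tilde O(t^{-1/\nu})$. Fast convergence of least squares with infinite-variance regressors is classical outside the bandit setting [4].

### 5.4 Proof Intuitions

The upper bounds rest on a translation inequality for LAC densities (Lemma 1). The idea of moving the selected context in a direction that keeps it selected comes from the expanding sections of [6]. We apply it to the nonlinear LinUCB index. This bounds the regret of a round by its information gain, which the elliptical potential controls.

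For Theorem 2, we show that one group of unlucky observations can outweigh all ordinary observations up to time $T$. Greedy then abandons an optimal arm. When $\alpha=0$, that arm's gap is too large for typical noise to reverse it. We therefore add a second, suboptimal cluster that greedy pulls exactly once. The error from that pull, extrapolated to the first cluster, makes the optimal arm look inferior.

# Appendix

The standard results that we use are stated as Facts 1–3 in Appendix H.

## A Consequences of LAC

In this appendix $\mathbf X$ has density $f\in\mathcal P(\alpha,p)$ and $\Lambda=\Lambda(\mathbf X)$. Only Lemma 2 needs $p\ge1$.

**Lemma 1 (Translation inequality).** Let $v\in\mathbb R^{dK}$ be a unit vector and let $M\ge1$. If $\varphi\ge0$ is measurable and vanishes on $\{\Lambda>M\}$, then

$$
\mathbb E\,\varphi(\mathbf X)\le CM^\alpha\,\mathbb E\int_0^1\varphi(\mathbf X-sv)\,ds .
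$$

*Proof.* Suppose $\Lambda(x)\le M$ and $0\le s\le M^{-\alpha}$. Both $x$ and $x+sv$ lie in the cube $\{\Lambda\le2M\}$, where $\log f$ is Lipschitz with constant $\sqrt{dK}L(2M)^\alpha$. Hence $f(x)\le Cf(x+sv)$, which gives $\mathbb E\varphi(\mathbf X)\le C\,\mathbb E\varphi(\mathbf X-sv)$. Average over $s\in[0,M^{-\alpha}]\subseteq[0,1]$. ∎

Put $q_M=\mathbb P(M/4<\Lambda\le2M)$. A translation of length at most one changes $\Lambda$ by at most a factor of two. Also, $\{s:|v^\top(x-sv)|\le h\}$ has length $2h$. Lemma 1 therefore gives

$$
\mathbb P(|v^\top\mathbf X|\le h,\ \Lambda\le M)\le ChM^\alpha, \tag{1}
$$

$$
\mathbb P(|v^\top\mathbf X|\le h,\ M/2<\Lambda\le M)\le Cq_M\min\{1,hM^\alpha\}. \tag{2}
$$

All sums over $M$ below run over $\{1,2,4,\dots\}$. Each value of $\Lambda$ lies in at most three of the intervals $(M/4,2M]$, so $\sum_MM^pq_M\le3\cdot4^p\,\mathbb E\Lambda^p\le C$.

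Define

$$
D_{ij}(x)=(x_i-x_j)^\top\theta^\star,\qquad G(x,h)=\sum_{i<j}|D_{ij}(x)|\,\mathbf 1\{|D_{ij}(x)|\le h\Lambda(x)\}.
$$

If $r_t\le h\Lambda_t$, then $r_t\le G(\mathbf X(t),h)$. Note also that $r_t\le2\sqrt d\,\Lambda_t$ always holds.

**Lemma 2 (One-step regret).** Let $p\ge1$ and $\gamma=\min\{1,\frac{p-1}{\alpha+1}\}$. Under Assumption 2, $\mathbb E\,G(\mathbf X,h)\le Ch^{1+\gamma}$ for all $h\ge0$.

*Proof.* The linear form $D_{ij}$ has norm $\sqrt2\|\theta^\star\|\ge1/\sqrt2$. By (2), the shell $\{M/2<\Lambda\le M\}$ contributes at most

$$
ChM\,q_M\min\{1,hM^{\alpha+1}\}\le Ch^{1+\gamma}M^{1+\gamma(\alpha+1)}q_M\le Ch^{1+\gamma}M^pq_M .
$$

Sum over $M$. ∎

The next two lemmas hold under Assumption 1 for every policy and every $\theta^\star\in\mathbb R^d$, with constants independent of both. The first follows the small-ball approach of [7].

**Lemma 3 (Gram matrix).** There is $c_0>0$ such that the event $E_t=\{\Sigma(t)\succeq c_0tI\}$ has probability at least $1-de^{-ct}$.

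*Proof.* Choose a constant $M$ with $\mathbb P(\Lambda_t>M)\le1/4$. By (1), there is a constant $h>0$ such that
$$\mathbb P\big(\min_i|u^\top X_i(t)|\le h,\ \Lambda_t\le M\big)\le1/4$$
for every unit vector $u\in\mathbb R^d$. Therefore

$$
\mathbb E[z_tz_t^\top\mathbf 1\{\Lambda_t\le M\}\mid\mathcal H_{t-1}]\succeq\tfrac12h^2I .
$$

These truncated matrices have norm at most $dM^2$. Apply Fact 1. ∎

**Lemma 4 (Estimation error).** If $p\ge2$, then $\mathbb E[\|\delta_t\|^2;E_t]\le C/t$. If $p<2$, then $\mathbb E[\|\delta_t\|^2;E_t]\le C\log(2t)/t$.

*Proof.* Let $S_t=\sum_{s\le t}\eta_sz_s$. On $E_t$ we have $\delta_t=\Sigma(t)^{-1}S_t$ and $\Sigma(t)+tI\preceq C\Sigma(t)$. Thus

$$
\|\delta_t\|^2\le\frac Ct\,\|S_t\|^2_{(\Sigma(t)+tI)^{-1}} .
$$

Integrate the tail bound of Fact 2(a) with $\lambda=t$, and bound the determinant through the trace. This gives

$$
\mathbb E[\|\delta_t\|^2;E_t]\le\frac Ct\Big(1+\mathbb E\log\Big(1+\frac1t\sum_{s\le t}\Lambda_s^2\Big)\Big).
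$$

For $p\ge2$, the expectation is at most $C$ by Jensen's inequality. For $p<2$, the logarithm is at most $\frac2p\log(1+\sum_{s\le t}\Lambda_s^p)$, whose expectation is at most $C\log(2t)$. ∎

By Lemma 3, the same bounds hold for $\mathbb E\min\{1,\|\delta_t\|^2\}$.

## B Proof of Theorem 1

Let $j$ be an optimal arm in round $t+1$. The greedy rule gives $r_{t+1}\le(z_{t+1}-X_j(t+1))^\top\delta_t$. Hence

$$
r_{t+1}\le2\sqrt d\,\Lambda_{t+1}\min\{1,\|\delta_t\|\}. \tag{3}
$$

Apply Lemma 2 conditionally on $\mathcal H_t$, and then Jensen's inequality:

$$
\mathbb E\,r_{t+1}\le C\big(\mathbb E\min\{1,\|\delta_t\|^2\}\big)^{(1+\gamma)/2}.
$$

We have $(1+\gamma)/2=1-\rho_G$ and $\mathbb Er_1\le C$. Inserting Lemma 4 and summing over $t$ proves all three cases. ∎

## C Proof of Theorem 3(b)

Let $\omega_t=\|z_t\|_{V_{t-1}^{-1}}$. Let $F_t\in\mathcal H_{t-1}$ be the event that

$$
\|\tilde\theta_{t-1}-\theta^\star\|_{V_{t-1}}\le\beta_t,\qquad V_{t-1}\succeq ctI,\qquad\log\det V_{t-1}\le C\log(2t).
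$$

Fact 2(b), Lemma 3 and the bound $\mathbb P(\max_{s<t}\Lambda_s>t^3)\le Ct^{-2}$ give $\mathbb P(F_t^c)\le Ct^{-2}$. Since $\Lambda_t$ is independent of $F_t$, the rounds in which $F_t$ fails contribute at most $C$ to the expected regret.

On $F_t$ we have $\beta_t^2\le C\log(2t)$. The index of an optimal arm is at least its mean reward, and the index of the selected arm exceeds its mean reward by at most $2\beta_t\omega_t$. Therefore

$$
r_t\le2\beta_t\omega_t\le C\Lambda_t\sqrt{\log(2t)/t}. \tag{4}
$$

Lemma 2 now gives $\operatorname{Reg}(T)\le CT^{\rho_G}\log^2T$, which settles the case $p\ge2$.

Assume $1\le p<2$. Apply Fact 2(c) up to the round preceding the last $t\le T$ for which $F_t$ holds. This shows that, on every sample path,

$$
\sum_{t\le T}\mathbf 1_{F_t}\min\{1,\omega_t^2\}\le C\log T. \tag{5}
$$

Put $M=T^{1/(2\alpha+p)}$. We divide the rounds in which $F_t$ holds into three types.

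**[1] Rounds with $\omega_t>1$.** By (5) there are at most $C\log T$ of them. By (4), their expected total regret is at most

$$
C(\log T)^{3/2}\,\mathbb E\max_{t\le T}\frac{\Lambda_t}{\sqrt t}\le C(\log T)^{3/2}\Big(\sum_{t\le T}\frac{\mathbb E\Lambda_t^p}{t^{p/2}}\Big)^{1/p}\le C(\log T)^{3/2}\,T^{1/p-1/2}.
$$

**[2] Rounds with $\omega_t\le1$ and $\Lambda_t>M$.** By (4), (5) and Cauchy–Schwarz, their total regret is at most $C\log T\cdot\#\{t\le T:\Lambda_t>M\}^{1/2}$. Its expectation is at most
$$C\log T\sqrt{TM^{-p}}=CM^\alpha\log T.$$

**[3] Rounds with $\omega_t\le1$ and $\Lambda_t\le M$.** Fix a history in $F_t$. Write $\beta=\beta_t$ and $\omega(\cdot)=\|\cdot\|_{V_{t-1}^{-1}}$, and let $a(x)$ be the arm selected at contexts $x$. For $i\ne j$, put

$$
\varphi_{ij}(x)=\omega(x_i)\,\mathbf 1\{a(x)=i,\ \omega(x_i)\le1,\ \Lambda(x)\le M,\ |D_{ij}(x)|\le2\beta\omega(x_i)\}.
$$

By (4), a round of this type has regret at most $2\beta\sum_{i\ne j}\varphi_{ij}(\mathbf X(t))$.

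Let $u=\theta^\star/\|\theta^\star\|$ and $\kappa=\omega(u)\le C/\sqrt t$. Let $v_i\in\mathbb R^{dK}$ equal $u$ in block $i$ and zero elsewhere. For $s>0$, adding $su$ to a context increases its index by at least

$$
s(u^\top\tilde\theta_{t-1}-\beta\kappa)\ge s(\|\theta^\star\|-2\beta\kappa).
$$

This is positive once $t$ exceeds a constant, and the earlier rounds cost at most $C$. For such $t$, the relation $a(x-sv_i)=i$ implies $a(x)=i$.

Fix $x$ and set $m=\min\{1,\omega(x_i)\}+\kappa$. If $\varphi_{ij}(x-sv_i)>0$ for some $s\in[0,1]$, then

$$
a(x)=i,\qquad \omega(x_i-su)\le m,\qquad \big|D_{ij}(x)-s\|\theta^\star\|\big|\le2\beta m .
$$

The last condition confines $s$ to an interval of length at most $8\beta m$. Hence

$$
\int_0^1\varphi_{ij}(x-sv_i)\,ds\le8\beta m^2\,\mathbf 1\{a(x)=i\}.
$$

By Lemma 1, the conditional expected regret of this type in round $t$ is at most

$$
CM^\alpha\beta^2\Big(\mathbb E[\min\{1,\omega_t^2\}\mid\mathcal H_{t-1}]+\frac1t\Big).
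$$

Multiplying by $\mathbf 1_{F_t}$, taking expectations and summing with (5) gives $CM^\alpha\log^2T$.

Since $M^\alpha=T^{\alpha/(2\alpha+p)}$, the three bounds prove the claim. ∎

## D Hard Instances and the Minimax Lower Bound

### D.1 Clusters Preserve LAC

Let $g_0(x)=2^{-dK}e^{-\|x\|_1}$ be the density of $U$. For $R\ge4(dK+1)$ and $|b|\le R/4$, the *cluster* $g_{R,b}$ is the density of

$$
X_1=Re_2+be_1+\varepsilon U_1,\qquad X_i=\varepsilon U_i\quad(i\ge2),\qquad\text{where }\varepsilon=(4/R)^\alpha\le1 .
$$

The *cost* of a finite or countable mixture $f=w_0g_0+\sum_{m\ge1}w_mg_{R_m,b_m}$ is $\sum_{m\ge1} w_mR_m^p$.

**Lemma 5.** Every such mixture with cost at most $1$ and $w_0\ge1/2$ belongs to $\mathcal P(\alpha,p)$. For $p\ge1$, the condition on $w_0$ follows from the cost bound.

*Proof.* The last assertion holds because $R_m\ge2$. Within a cluster we have $\|\mathbf X\|_\infty\le R+\|U\|_\infty$, which gives the moment bound.

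A cluster $g=g_{R,b}$ satisfies $\|\nabla g\|_\infty\le g/\varepsilon$ almost everywhere. We claim that

$$
g/\varepsilon\le\Lambda^\alpha g+g_0. \tag{6}
$$

If $\|x\|_\infty>R/4$, this follows from $1/\varepsilon\le\Lambda(x)^\alpha$. Otherwise the center $\mu$ of the cluster satisfies
$$\|x-\mu\|_1-\|x\|_1\ge R/2-|b|\ge dK+1.$$
Using $\varepsilon\le1$ and $e^{-1/\varepsilon}\le\varepsilon$, we obtain

$$
g(x)/g_0(x)\le\varepsilon^{-dK}e^{-(dK+1)/\varepsilon}\le\varepsilon .
$$

This proves (6). Since $\sum_{m\ge1}w_m\le w_0$, summing (6) gives $\|\nabla\tilde f\|_\infty\le2\Lambda^\alpha\tilde f$ for every partial sum $\tilde f$ that contains $w_0g_0$. The resulting local Lipschitz bounds on $\log\tilde f$ pass to the limit. ∎

In what follows, we add to the history the label of the component from which each round is drawn.

### D.2 Proof of Theorem 3(a)

Take $f=(1-w)g_0+wg_{R,0}$ with $w=R^{-p}$. For $\varepsilon\le\Delta\le R/4$, consider the two parameters

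$$
\theta_\pm=\tfrac34e_1\pm(\Delta/R)\,e_2 .
$$

Both satisfy Assumption 2. Call a round *critical* if it is drawn from the cluster and $\|U_i\|\le1/4$ for all $i$. This has probability at least $cw$, independently of the past.

In a critical round, arm 1 is better than every other arm by at least $\Delta/2$ under $\theta_+$. Under $\theta_-$ it is worse than every other arm by at least $\Delta/2$.

**[1] Many small gaps.** Let $q=\min\{p,2\}$, $R=T^{1/(2\alpha+q)}$ and $\Delta=\varepsilon$. By Fact 3, the divergence between the two laws of the history is at most

$$
C(\Delta/R)^2\,T(1+wR^2)\le CTR^{-2\alpha}(R^{-2}+R^{-p})\le C .
$$

Condition on round $t$ being critical and on its contexts. Fact 3 gives $\mathbb P_+(a(t)\ne1)+\mathbb P_-(a(t)=1)\ge c$. Hence one of the two parameters has regret at least

$$
cTw\Delta\ge c\,T^{1-(p+\alpha)/(2\alpha+q)} .
$$

The exponent equals $\alpha/(2\alpha+p)$ for $p\le2$, and it equals $\rho_G$ for $2\le p\le\alpha+2$. For larger $p$, using one fixed horizon gives the required constant lower bound, since regret is nondecreasing in $T$.

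**[2] One large gap.** Let $p<2$, $R=T^{1/p}$ and $\Delta=R/\sqrt T$, so that $w=1/T$. Let $B_t$ be the event that round $t$ is critical and all earlier rounds are drawn from $g_0$. These events are disjoint, and $\mathbb P(B_t)\ge c/T$ for $t\le T$.

Given $B_t$, the divergence between the two laws of the earlier history is at most $C(\Delta/R)^2T\le C$. Applying Fact 3 and summing over $t$ gives

$$
\mathbb P_+\Big(\sum_{t\le T}r_t\ge\frac\Delta2\Big)+\mathbb P_-\Big(\sum_{t\le T}r_t\ge\frac\Delta2\Big)\ge c .
$$

Since $\Delta=T^{1/p-1/2}$, the proof is complete. ∎

### D.3 Proof of Proposition 1

Construction [2] is valid for all $0<p<2$, which proves the lower bound. For the upper bound, (3) and Lemma 4 give $\mathbb E\,r_{t+1}^p\le C(\log(2t)/t)^{p/2}$. Since $p<1$,

$$
\mathbb E\Big(\sum_{t\le T}r_t\Big)^p\le\sum_{t\le T}\mathbb E\,r_t^p\le CT^{1-p/2}(\log T)^{p/2}.
$$

Apply Markov's inequality. ∎

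## E Proof of Theorem 2

Throughout this appendix, $1<p<2$ and $\theta^\star=e_1$.

**Proposition 2.** Let $f_0$ be a finite mixture as in Appendix D.1 with cost less than $1$. For every sufficiently large $T$, there is a mixture $f=(1-\pi)f_0+\pi g$ of cost less than $1$ on which LinGreedy has
$$\operatorname{Reg}(T)\ge T^{\rho_G}(\log T)^{-20}.$$
Here $g$ is a mixture of at most two clusters. Both $\pi$ and the added cost tend to zero as $T\to\infty$.

In the proof, constants may depend on $f_0$, and $o(\cdot)$ refers to $T\to\infty$.

### E.1 Construction

Set

$$
\ell=(\log T)^2,\qquad R=(\ell^5\sqrt T)^{1/(\alpha+1)},\qquad\varepsilon=(4/R)^\alpha,\qquad w=R^{-p}/\ell .
$$

- If $\alpha>0$, let $n=\lfloor(\varepsilon\ell^2)^{-2}\rfloor$, $\Delta=n^{-1/2}$ and $f=(1-w)f_0+wg_{R,\Delta}$.
- If $\alpha=0$, let $\Delta=\ell^2$, $R'=R/\ell^2=\ell^3\sqrt T$ and $f=(1-2w)f_0+wg_{R,\Delta}+wg_{R',-\Delta}$.

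In both cases $\Delta=(1+o(1))\varepsilon\ell^2$, and $Tw$ grows polynomially in $T$. The added cost is at most $2/\ell$, so $f\in\mathcal P(\alpha,p)$ for large $T$ by Lemma 5.

Call $g_{R,\Delta}$ the *target* and $g_{R',-\Delta}$ the *lure*. A *marked pull* is a pull of arm 1 in a target or lure round. We take the noise of the $k$-th marked pull to be $\xi_k$, where $\xi_1,\xi_2,\dots$ is a separate i.i.d. $N(0,\sigma^2)$ sequence. This does not change the law of the process. Let $\bar\xi_k$ be the mean of $\xi_1,\dots,\xi_k$.

Define $y_s=z_s-Re_2$ for a marked target pull, $y_s=z_s-R'e_2$ for a marked lure pull, and $y_s=z_s$ otherwise.

### E.2 Good Event

Let $\mathcal G$ be the event that the following four statements hold up to time $T$.

1. In rounds drawn from $f_0$, all $\|X_i(t)\|\le\ell$. In the other rounds, all $\|U_i\|\le\ell$.
2. For all $t\ge\ell$, the matrix $\Sigma(t)$ is invertible, $\|\delta_t\|_{\Sigma(t)}\le\ell$ and $\|\delta_t\|\le\ell/\sqrt t$.
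3. For all $t$, $\big|\sum_{s\le t}y_{s,2}\,\eta_s\big|\le\ell^2\sqrt T$.
4. There are at least $Tw/2$ target rounds.

We check that $\mathbb P(\mathcal G)=1-o(1)$. Statement 1 fails with probability at most $CTe^{-c\ell}$. Statement 4 follows from Chebyshev's inequality.

Under statement 1 we have $\log\det V_T\le C\log T$. Lemma 3 and Fact 2(a), with $\lambda=1$ and $u=\log T$, then give $\Sigma(t)\succeq c_0tI$ and $\|\delta_t\|^2_{\Sigma(t)}\le C\log T$ for all $t\in[\ell,T]$, outside an event of probability $o(1)$. This implies statement 2.

Statement 1 also implies $|y_{s,2}|\le\ell$. For $t\le T$, the martingale $\sum_{s\le t}y_{s,2}\mathbf 1\{|y_{s,2}|\le\ell\}\eta_s$ is $\sigma\ell\sqrt T$-sub-Gaussian. A union bound over $t$ gives statement 3.

**Claim 1.** On $\mathcal G$, the following hold uniformly for $\ell^4\le t<T$.

(a) If round $t+1$ is drawn from a target or lure $g_{\bar R,b}$, then for every $i\ge2$,

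$$
(X_1(t+1)-X_i(t+1))^\top\hat\theta_t=\bar R\,\hat\theta_{t,2}+b+o(\Delta). \tag{7}
$$

(b) If there have been exactly $k\ge1$ marked pulls by time $t$, all from the same cluster $g_{\bar R,b}$, then

$$
|\bar R\,\hat\theta_{t,2}-\bar\xi_k|\le\frac{2\Delta\ell}{\sqrt t}+\frac{2\ell^2\sqrt T}{k\bar R}. \tag{8}
$$

*Proof.* Part (a) follows from $|b|=\Delta$, $\|\delta_t\|\le1/\ell$ and $\varepsilon\ell=o(\Delta)$.

For (b), note that $\delta_{t,2}=\hat\theta_{t,2}$. The second coordinate of the normal equations $\sum_{s\le t}z_s(z_s^\top\delta_t-\eta_s)=0$ reads

$$
\bar R\sum_{\substack{s\le t\\ s\text{ marked}}}\big(\bar R\,\hat\theta_{t,2}+y_s^\top\delta_t-\eta_s\big)+\sum_{s\le t}y_{s,2}\big(z_s^\top\delta_t-\eta_s\big)=0 .
$$

By Cauchy–Schwarz, the second sum has absolute value at most
$$\ell\sqrt T\,\|\delta_t\|_{\Sigma(t)}+\ell^2\sqrt T\le2\ell^2\sqrt T.$$
For marked pulls, $\|y_s\|\le\Delta+\varepsilon\ell\le2\Delta$, so $|y_s^\top\delta_t|\le2\Delta\ell/\sqrt t$. Dividing by $k\bar R$ proves (8). ∎

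### E.3 Greedy Abandons the Target

**Claim 2.** With probability at least $c$, the event $\mathcal G$ holds and there are $o(Tw)$ marked pulls up to time $T$.

*Proof for $\alpha>0$.* Since $\Delta=n^{-1/2}$, the event $\{\bar\xi_n\le-2\Delta\}$ has a fixed positive probability. Work on its intersection with $\mathcal G$.

Suppose there have been exactly $n$ marked pulls by time $t<T$. Then $t\ge n\ge\ell^4$, because $n$ grows polynomially in $T$. The right side of (8) is at most

$$
\Delta\Big(\frac2\ell+\frac{2\ell^2\sqrt T\,\Delta}{R}\Big)\le\Delta\Big(\frac2\ell+\frac{C\ell^4\sqrt T}{R^{\alpha+1}}\Big)=o(\Delta).
$$

If round $t+1$ is a target round, the difference in (7) is therefore at most $-2\Delta+\Delta+o(\Delta)<0$. So there is no $(n+1)$-th marked pull. Finally, using $R^{2\alpha+2}=\ell^{10}T$ and $p<2$,

$$
\frac n{Tw}\le\frac{\ell R^{2\alpha+p}}T=\ell^{11}R^{p-2}\to0 .\qquad∎
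$$

*Proof for $\alpha=0$.* We first show that a run of LinGreedy on $f_0$ alone satisfies

$$
\mathbb P(\hat\theta_{m,2}\ge m^{-1/2})\ge c\quad\text{for all large }m. \tag{9}
$$

The density $f_0$ has finite variance, so Lemmas 3 and 4 apply with $p=2$ and constants depending on $f_0$. They give a constant $A$ such that $\mathbb P_\theta(\|\hat\theta_m-\theta\|\le A/\sqrt m)\ge1/2$ for all $\theta$ and all large $m$.

Under $\theta'=e_1+(A+1)m^{-1/2}e_2$, the event in (9) thus has probability at least $1/2$. Over $m$ rounds, $\mathrm{KL}(\mathbb P_{\theta'}\|\mathbb P_{e_1})\le C(A+1)^2$. The second inequality of Fact 3 proves (9).

Now run LinGreedy on $f$, and let $\tau$ be the first round not drawn from $f_0$. It is geometric with parameter $2w=2\ell^{-1-5p}T^{-p/2}$. Since $1<p<2$, with probability $1-o(1)$ we have

$$
T^{1/4}+1\le\tau\le T^{(p+2)/4}. \tag{10}
$$

Given $\tau$, the earlier rounds form a run on $f_0$. Independently of that run, round $\tau$ is a lure round with probability $1/2$. The variable $\xi_1$ is independent of all these. Hence, with probability at least $c$, the event $\mathcal G$ and (10) hold, round $\tau$ is a lure round, $\hat\theta_{\tau-1,2}\ge\tau^{-1/2}$, and $\xi_1\le-3$. Work on this event.

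In round $\tau$, the difference in (7) is at least $\ell^3T^{(2-p)/8}-\ell^2-o(\ell^2)>0$. So greedy pulls arm 1 in this lure round.

As long as this is the only marked pull, (8) gives

$$
|R'\hat\theta_{t,2}-\xi_1|\le2\ell^3T^{-1/8}+2/\ell=o(1),
$$

and so $R'\hat\theta_{t,2}\le-2$. The difference in (7) is then at most $-2\ell^2+\ell^2+o(\ell^2)<0$ in a target round. It is at most $-\ell^2+o(\ell^2)<0$ in a lure round. By induction, there is no second marked pull. ∎

### E.4 Proof of Proposition 2

On the event of Claim 2, at least $Tw/4$ target rounds have no marked pull. Each has regret at least $\Delta-2\varepsilon\ell\ge\Delta/2$. Therefore

$$
\operatorname{Reg}(T)\ge cTw\Delta\ge c\,\ell\,TR^{-p-\alpha}=c\,T^{\rho_G}\,\ell^{\,1-5(p+\alpha)/(\alpha+1)}\ge c\,T^{\rho_G}\ell^{-9}.
$$

For large $T$ this exceeds $T^{\rho_G}\ell^{-10}=T^{\rho_G}(\log T)^{-20}$. ∎

### E.5 Completing the Proof of Theorem 2

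Part (a) is Proposition 2 with $f_0=g_0$.

For (b), start with $f^{(0)}=g_0$ and $T_0=1$. Obtain $f^{(k)}$ from $f^{(k-1)}$ by applying Proposition 2 at a horizon $T_k>T_{k-1}$. Choose $T_k$ so large that the added cost is at most $2^{-k}$ and the added weight satisfies $\pi_k\le2^{-k}/T_{k-1}$.

Once a component is introduced, its weight decreases to a limit. The mixture $f$ with these limiting weights satisfies

$$
f\ge\prod_{j>k}(1-\pi_j)\,f^{(k)}\quad\text{for every }k.
$$

Its total mass is at most $1$ by Fatou's lemma, and at least $1$ by this inequality. Its cost is at most $1$, so $f\in\mathcal P(\alpha,p)$ by Lemma 5.

For $k\ge1$ we have $\prod_{j>k}(1-\pi_j)^{T_k}\ge1-T_k\sum_{j>k}\pi_j\ge1/2$. Thus the joint density of the first $T_k$ context sets under $f$ is at least half their joint density under $f^{(k)}$. Since regret is nonnegative, $\operatorname{Reg}(T_k)$ under $f$ is at least half its value under $f^{(k)}$. ∎

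## F Proof of Theorem 4

Constants here may depend on $\nu$, and in part (b) also on $\theta^\star$. The $t_\nu$ density is comparable to $(1+|y|)^{-\nu-1}$. It suffices to consider large $t$.

**[1] Estimation error.** Let $m=(c_1t/\log t)^{1/\nu}$. For $k\le d$ and a round $s\le t$, consider the event

$$
|X_{1k}(s)|\ge m,\qquad|X_{1j}(s)|\le1\ \ (j\ne k),\qquad X_1(s)^\top\hat\theta_{s-1}\ge0\ge X_i(s)^\top\hat\theta_{s-1}\ \ (i\ge2).
$$

On this event greedy selects arm 1. By symmetry and independence, its conditional probability is at least $cm^{-\nu}$. This exceeds $2\log t/t$ if $c_1$ is small. So with probability at least $1-dt^{-2}$, the event occurs by time $t$ for every $k$.

The corresponding $d$ selected vectors are the rows of a matrix whose diagonal entries have modulus at least $m$ and whose other entries have modulus at most $1$. Hence $\Sigma(t)\succeq(m-d)^2I$.

Also, $\mathbb P(\max_{s\le t}\Lambda_s>t^{3/\nu})\le Ct^{-2}$. Fact 2(a) now gives $\|\delta_t\|\le C\sqrt{\log t}/m$ on an event $A_t\in\mathcal H_t$ with $\mathbb P(A_t^c)\le Ct^{-2}$.

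Put $h=Ct^{-1/\nu}(\log t)^{1/2+1/\nu}$. In round $t+1$, let $\Lambda_{ij}=1+\max\{\|X_i\|_\infty,\|X_j\|_\infty\}$. On $A_t$, the argument for (3) gives

$$
r_{t+1}\le\max_{i<j}|D_{ij}|\,\mathbf 1\{|D_{ij}|\le h\Lambda_{ij}\}. \tag{11}
$$

Define $P_M=\mathbb P(|D_{12}|\le hM,\ M/2<\Lambda_{12}\le M)$. This probability is the same for every pair of arms.

**[2] Proof of (a).** Applying (2) to a pair of arms, with $\alpha=0$, gives $P_M\le CM^{-\nu}\min\{1,hM\}$. If $1<\nu<2$, then (11) yields

$$
\mathbb E\,r_{t+1}\le C\sum_M hM^{1-\nu}\min\{1,hM\}+Ct^{-2}\le Ch^\nu\le\frac{C\log^2t}t .
$$

Summing gives $\operatorname{Reg}(T)=O(\log^3T)$. For every $0<\nu<2$, we similarly have

$$
\mathbb E\min\{1,r_{t+1}\}\le C\sum_MM^{-\nu}\min\{1,hM\}^2+Ct^{-2}\le\frac{C\log^2t}t .
$$

Thus $\sum_{t\ge2}\min\{1,r_t\}/\log^4t$ is almost surely finite, and so $\sum_{t\le T}\min\{1,r_t\}=O(\log^4T)$ almost surely.

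By the Borel–Cantelli lemma, almost surely $A_t$ holds and $\Lambda_{t+1}\le(t\log^2t)^{1/\nu}$ for all large $t$. For these $t$, (11) gives $r_{t+1}\le C(\log t)^{1/2+3/\nu}$. Since $r_t=\min\{1,r_t\}\max\{1,r_t\}$, part (a) follows.

**[3] Proof of (b).** On the event defining $P_M$, some coordinate $y$ of one of the two arms satisfies $1+|y|>M/2$. Its density there is at most $CM^{-\nu-1}$. Given the other coordinates, the condition $|D_{12}|\le hM$ confines $y$ to an interval of length at most $2hM/\min_k|\theta^\star_k|$. Hence $P_M\le ChM^{-\nu}$.

For $0<s<\nu$, (11) now gives

$$
\mathbb E\,r_{t+1}^s\le C\sum_M(hM)^s\,hM^{-\nu}+Ct^{-2}\le Ch^{1+s}+Ct^{-2}.
$$

Take $s=1$ if $\nu>1$, and $s=\nu/2$ otherwise. In both cases $(1+s)/\nu>1$, so $\sum_t\mathbb E\,r_t^s<\infty$. Since $s\le1$, we have $(\sum_tr_t)^s\le\sum_tr_t^s$. This proves both statements of (b). ∎

## G Discussion and Limitations

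- Our results concern the dependence on $T$. We do not track $d$ and $K$, so they do not replace the dimension and arm dependence obtained in [6] for light tails.
- The exponents are exact, but we do not claim that the logarithmic factors are sharp.
- We treat densities of full support. The bounded-support results of [6] are outside the scope of this paper.

## H Technical Lemmas

**Fact 1 (Adapted matrix Chernoff bound [18]).** Let $A_1,\dots,A_t$ be adapted positive semidefinite $d\times d$ matrices of norm at most $B$. If $\sum_s\mathbb E[A_s\mid\mathcal H_{s-1}]\succeq\mu I$ almost surely, then
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_sA_s\Big)\le\frac\mu2\Big)\le de^{-\mu/(8B)}.$$

**Fact 2 (Self-normalized bounds [1]).** Fix $\lambda,u>0$ and let $S_t=\sum_{s\le t}\eta_sz_s$.

(a) With probability at least $1-e^{-u}$, for all $t$,
$$\|S_t\|^2_{(\Sigma(t)+\lambda I)^{-1}}\le\sigma^2\big(\log\det(I+\Sigma(t)/\lambda)+2u\big).$$

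(b) If $\|\theta^\star\|\le1$, then with probability at least $1-e^{-u}$, for all $t$,
$$\|\tilde\theta_t-\theta^\star\|_{V_t}\le1+\sigma\sqrt{\log\det V_t+2u}.$$

(c) On every sample path, $\sum_{s\le t}\min\{1,\|z_s\|^2_{V_{s-1}^{-1}}\}\le2\log\det V_t$.

**Fact 3 (Divergence inequalities [8, 10]).** For probability measures $P,Q$ and an event $B$,

$$
P(B)+Q(B^c)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)},\qquad \mathrm{KL}(P\|Q)\ge P(B)\log\frac1{Q(B)}-\log2 .
$$

For a fixed policy, a fixed context distribution and $N(0,\sigma^2)$ noise, the laws of the first $t$ rounds satisfy

$$
\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})=\frac1{2\sigma^2}\sum_{s\le t}\mathbb E_\theta\big(z_s^\top(\theta-\theta')\big)^2 .
$$
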